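\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Osc}{Osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A Second Phase Transition for Coupled Queues]{A Second Phase Transition for Coupled $\mathrm{Cox}/G/1$ Queues in a Fast Oscillatory Random Environment}
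\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Coupled processors, random environment, quenched limit, reflected Brownian motion, spontaneous stochasticity.}
\subjclass[2020]{60K25, 60K37, 60F17, 60J65}

\begin{document}

\begin{abstract}
We consider two coupled single-server queues, critically loaded and initially empty. Their arrival intensities are of order $\ep^{-\beta}$ and are modulated by a finite Markov chain running at speed $1/\ep$. When $\beta>1$, the noise from arrival epochs and job sizes vanishes on the diffusion scale, so one expects the environment to determine the rescaled workload. We show that this can fail. We assume that job sizes have three moments, that the environment has a nondegenerate covariance, that the two servers affect each other with opposite signs, and that the limiting reflected Brownian motion is transient. There is then an explicit threshold $\beta_c$, which takes every value in $[1,\infty)$ as the parameters vary. For $1<\beta<\beta_c$, the quenched law of the workload converges in distribution to an atomless random measure: the conditional law of the reflected Brownian motion given its driving Brownian motion. This limit depends neither on $\beta$ nor on the job size distributions. For $\beta>\beta_c$ the limit is a random point mass, and for $\beta=\beta_c>1$ each alternative has probability one half. We also obtain the size of the quenched fluctuations when $\beta>\beta_c>1$, and the quenched limits for $0<\beta\le1$.
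\end{abstract}

\maketitle

\section{Introduction}

A queue with Cox input has two sources of randomness. One is the environment $Z$, which sets the arrival intensity. The other consists of the arrival epochs and job sizes given that intensity; we call it the \emph{job noise}. The annealed law averages over both. The quenched law is conditional on $Z$, and describes what remains uncertain to an observer who knows the whole environment.

Suppose that the intensity is of order $\ep^{-\beta}$ and that $Z$ runs at speed $1/\ep$. The job noise is then of order $\ep^{-\beta/2}$, while the environment causes fluctuations of order $\ep^{1/2-\beta}$. The two balance at $\beta=1$. For infinite server queues, Liu, Honnappa, Tindel and Yip \cite{LHTY} established a quenched functional central limit theorem in the subcritical regime $\beta<1$. They observed that no such theorem is available in the supercritical regime $\beta>1$, left the case $\beta=1$ open, and proposed networks with Cox input as a next step. They also asked whether the quenched viewpoint matters for performance analysis.

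The orders of magnitude suggest that it cannot matter much when $\beta>1$. The job noise is smaller than the environmental fluctuations by the factor $\ep^{(\beta-1)/2}$ and leaves no trace in the annealed limit. Knowing $Z$ should therefore amount to knowing the rescaled state.

In this paper we show that this reasoning fails for a network of two queues, and we find what replaces it. The network is the coupled processor model, in which the speed of each server changes when the other is idle. We take it critically loaded and initially empty, in a finite Markov environment. Under Hypotheses~\ref{hyp:env}--\ref{hyp:coupling} below, the contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item There is a second threshold $\beta_c\ge1$, given in closed form by \eqref{eq:chi}. The environment asymptotically determines the rescaled workload if and only if $\beta>\beta_c$. Since $\beta_c$ can be arbitrarily large, no fixed power of $\ep$ is small enough for the job noise to be neglected in all such networks.

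\item For $1<\beta<\beta_c$ we prove a quenched limit theorem. The limit is the conditional law of a reflected Brownian motion given its own driving Brownian motion, and it has no atoms. The vanishing job noise is thus responsible for randomness of order one, whose law retains nothing of that noise.

\item For $\beta>\beta_c>1$, the quenched fluctuations of the unscaled workload are of order $\ep^{-(\beta+\beta_c-1)/2+o(1)}$, which is polynomially larger than the job noise. Their logarithm obeys a central limit theorem. At $\beta=\beta_c>1$, the quenched law is asymptotically degenerate for half of the environments and atomless for the other half.
\end{enumerate}

The regimes $\beta\le1$ are simpler and are included to complete Table~\ref{tab:summary}. All quenched limits are limits in distribution of random probability measures.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
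Regime & $R$ is driven by & Quenched limit\\
\hline
$0<\beta<1$ & $B$ & law of $R$\\
$\beta=1$ & $W+B$ & law of $R$ given $W$\\
$1<\beta<\beta_c$ & $W$ & law of $R$ given $W$ (atomless)\\
$\beta=\beta_c>1$ & $W$ & either adjacent entry, with probability $1/2$\\
$\beta>\beta_c$ & $W$ & point mass at $R$\\
\hline
\end{tabular}
\medskip
\caption{The annealed limit $R$ is a reflected Brownian motion. The Brownian motions $W$ and $B$ come from the environment and from the job noise. The annealed limit does not detect $\beta_c$.}
\label{tab:summary}
\end{table}

The proof compares two replicas of the network in the same environment. While they are close, their difference is multiplied by a constant whenever the workload passes from one axis to the other. Once they separate, the dynamics can fold them back together, and the main difficulty is to show that the separation survives. We do not follow the folds. Instead, we view the final state as a piecewise affine function of the work brought by one batch of jobs, and bound the probability that this function lands in a small ball. A minorization for the two-point motion then identifies the limit.

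\subsection{Literature Survey}
The threshold $\beta=1$ appears in annealed limit theorems for modulated infinite server queues \cite{ABMTD,HLM}, and the quenched problem that we pursue comes from \cite{LHTY}. Convergence in distribution of quenched laws is familiar from random walks in random environments \cite{DG,PS}. Coupled processors with Poisson input were analyzed in \cite{FI,CB}. Sensitivity to initial conditions in deterministic switched flow systems was found in \cite{CSR}.

The heavy-traffic limit of our model is an obliquely reflected Brownian motion in a quadrant \cite{VW,TW}. For the reflection matrices of Jackson networks, the solution is a Lipschitz function of the driving path \cite{HR}. For other matrices the deterministic problem can have several solutions \cite{BEK}. The closest earlier work is that of Bass and Burdzy \cite{BB}. In our notation, they prove that pathwise uniqueness fails when the covariance is the identity, $p_1p_2<-1$ and $\log|p_1p_2|>-\frac\pi2(p_1+p_2)>0$. Their process returns to the corner, whereas ours escapes from it. The idea of comparing the gain $|p_1p_2|$ per round trip with the growth of the radius, computed by a conformal map, is theirs. We do not use their results. Our questions concern the queue before the limit: how small a perturbation still has a macroscopic effect, and which law it selects.

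In turbulence, a nondegenerate limit under vanishing noise is called spontaneous stochasticity; see \cite{BGK}. Conditional laws given the driving noise were used to describe such limits in \cite{LJR}. We are not aware of an earlier result of this kind for a queueing system.

\smallskip
\paragraph{\bf Notations}
The indices $i,j$ always satisfy $\{i,j\}=\{1,2\}$, and $\be_1,\be_2$ are the unit vectors. We put $\Osc(x,J)=\sup_{s,t\in J}|x(t)-x(s)|$. Constants $c,C$ depend only on the model, while $K,K_1,\dots$ may also depend on tolerances $\vt$ and $\zeta$. None depends on $\ep$, and their values may change between occurrences. We write $\Rightarrow$ for convergence in distribution. Path spaces carry the Skorokhod topology, and spaces of measures the weak topology.

\section{Settings and Results}

We write $\PP$ for the annealed probability and $\PP_Z=\PP(\,\cdot\mid Z)$ for the quenched one.

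\subsection{Assumptions}
The following three hypotheses are in force throughout.

\begin{hypothesis}[Random environment]\label{hyp:env}
The process $Z$ is an irreducible continuous-time Markov chain on a finite set, with invariant law $\pi$ and any initial law. The functions $\psi_1,\psi_2$ on this set are positive, and $\mu_i=\pi(\psi_i)$. Set
\[
Y(t)=\int_0^t(\psi(Z_s)-\mu)\,\dd s,\qquad W^\ep(t)=\sqrt\ep\,Y(t/\ep).
\]
By the invariance principle for Markov chains, $W^\ep\Rightarrow W$, a planar Brownian motion. We assume that its covariance matrix $\Sigma$ is nonsingular.
\end{hypothesis}

\begin{hypothesis}[Arrivals and service]\label{hyp:arr}
Fix $\beta>0$. Given $Z$, jobs arrive at the two queues according to independent Poisson processes with intensities $\ep^{-\beta}\psi_i(Z_{t/\ep})$. Job sizes are positive, and independent of each other and of the rest. At queue $i$ they have law $G_i$, with mean one and finite third moment. A busy server $i$ works at speed $\ep^{-\beta}\mu_i$ if the other server is busy, and at speed $\ep^{-\beta}\mu_i^*>0$ if it is idle. The workload vector $Q^\ep$ starts at $Q^\ep(0)=0$.
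\end{hypothesis}

Define
\begin{equation}\label{eq:parameters}
p_j=\frac{\mu_j-\mu_j^*}{\mu_i},\qquad
c_j=\frac{p_j\Sigma_{ii}-\Sigma_{12}}{\sqrt{\det\Sigma}},\qquad
\omega=\arccos\frac{-\Sigma_{12}}{\sqrt{\Sigma_{11}\Sigma_{22}}}.
\end{equation}

\begin{hypothesis}[Coupling of the servers]\label{hyp:coupling}
We have $p_1>0>p_2$ and $c_1+c_2>0$.
\end{hypothesis}

Thus server $1$ slows down when server $2$ is idle, and server $2$ speeds up when server $1$ is idle. The condition $c_1+c_2>0$ says that the limiting reflected Brownian motion is transient. The threshold is
\begin{equation}\label{eq:chi}
\beta_c=\max(1,\chi),\qquad\text{where}\quad \chi=\frac{\log|p_1p_2|}{\omega\,(c_1+c_2)}.
\end{equation}

\begin{remark}
Let $\psi_1=4\pm\frac12$ and $\psi_2=1\pm\frac12$, where the two signs flip independently at rate one. Then $\Sigma$ is a multiple of the identity and
\[
\chi=\frac2\pi\,\frac{\log|p_1p_2|}{p_1+p_2}.
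\]
Taking $\mu_1^*=1$ and $\mu_2^*=11$ gives $p_1=3$, $p_2=-5/2$ and $\beta_c\approx2.57$. As $\mu_2^*$ ranges over $(1,13)$, the threshold takes every value in $[1,\infty)$.
\end{remark}

\subsection{Different regimes for the rescaled workload}\label{sec:regimes}
Let $x$ be a c\`adl\`ag path in $\R^2$ with $x(0)=0$ and no negative jumps. A \emph{solution driven by $x$} is a path $V$ in $\R_+^2$ such that
\begin{equation}\label{eq:SP}
V_i=V_i(0)+x_i+L_i+p_iL_j,\qquad i=1,2,
\end{equation}
where $L_i$ is continuous and nondecreasing, starts at $0$, and increases only when $V_i=0$.

We measure time in units of $\ep$ and work in units of $a$, by setting
\[
a=\ep^{1-\beta},\qquad V(t)=a^{-1}Q^\ep(\ep t).
\]
Jobs now arrive at rates $a\psi_i(Z_t)$, their sizes are divided by $a$, and the speeds are $\mu_i,\mu_i^*$. Let $X(t)$ be the work that has arrived by time $t$, minus $\mu t$. Then $X=Y+M$, where the job noise $M$ has independent centered increments under $\PP_Z$, and
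\begin{equation}\label{eq:noise}
\E_Z|M(t)-M(s)|^2\le C|t-s|/a.
\end{equation}
The process $V$ is a solution driven by $X$. To see this, let $L_i$ grow at rate $\mu_i$ when only queue $i$ is empty, and at rate $\mu_i^*/(1-p_1p_2)$ when both are empty.

We use the following theorem of Taylor and Williams \cite{TW}. A square matrix is completely-$\mathcal S$ if each principal submatrix maps some positive vector to a positive vector. For such a reflection matrix and a nonsingular covariance, there is a semimartingale reflected Brownian motion in the orthant from every starting point, and its joint law with the driving Brownian motion is unique. The driving process is required to be a Brownian motion in the joint filtration. The matrix in \eqref{eq:SP} is completely-$\mathcal S$. Hence there is a pair $(W,R)$, unique in law, in which $R$ is a solution from $0$ driven by $W$. We denote by
\[
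\cK_W=\PP(R\in\cdot\mid W)
\]
the conditional law of the path $R$. It depends only on $\Sigma$, $p_1$ and $p_2$.

Here is the heuristic behind \eqref{eq:chi}. Put
\begin{equation}\label{eq:mvg}
m=\frac\omega2(c_1+c_2),\qquad v=\frac{\omega^2}2(2+c_1^2+c_2^2),\qquad g=|p_1p_2|^{1/2},
\end{equation}
so that $\chi=(\log g)/m$. On average, a passage from one axis to the other adds $m$ to $\log|V|$ and multiplies a small perturbation by $g$. By time $1/\ep$ the workload has reached size $\ep^{-1/2}$, after about $\log(1/\ep)/(2m)$ passages. Early job noise of size $a^{-1/2}$ has then grown to $a^{-1/2}\ep^{-\chi/2}$. This exceeds $\ep^{-1/2}$ exactly when $\beta<\chi$.

\subsection{Outline of Main Results}
Define the rescaled workload and its quenched law by
\[
\widehat Q^\ep=\ep^{\max(\beta/2,\,\beta-1/2)}Q^\ep,\qquad \cM^\ep=\PP_Z(\widehat Q^\ep\in\cdot\,).
\]
For $\beta\ge1$ we have $\widehat Q^\ep(t)=\sqrt\ep\,V(t/\ep)$.

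\begin{theorem}[Quenched limit, supercritical case]\label{thm:main}
Assume Hypotheses~\ref{hyp:env}--\ref{hyp:coupling} and let $\beta>1$. Then $(W^\ep,\cM^\ep)\Rightarrow(W,\cM)$ as $\ep\to0$, where $\cM$ is as follows.
\begin{enumerate}[label=\emph{(\roman*)}]
\item If $\beta<\beta_c$, then $\cM=\cK_W$. For each $t>0$, its marginal at time $t$ is almost surely atomless.
\item If $\beta>\beta_c$, then $\cM=\delta_R$.
\item If $\beta=\beta_c$, then $\cM$ equals $\cK_W$ or $\delta_R$ according to a fair coin independent of $(W,R)$.
\end{enumerate}
\end{theorem}

Let $V'$ be a second replica of $V$, with the same environment and conditionally independent jobs. We measure the quenched fluctuations by
\[
\Delta^\ep(t)=\frac{|V(T)-V'(T)|}{\sqrt T},\qquad T=t/\ep.
\]

\begin{theorem}[Size of the quenched fluctuations]\label{thm:size}
Assume Hypotheses~\ref{hyp:env}--\ref{hyp:coupling}, and fix $\beta>1$ and $t>0$.
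\begin{enumerate}[label=\emph{(\roman*)}]
\item If $\beta<\beta_c$, then $\log\Delta^\ep(t)$ is tight as $\ep\to0$.
\item If $\beta>\beta_c>1$, then
\[
\frac{\log\Delta^\ep(t)+\frac12(\beta-\beta_c)\log(1/\ep)}{\sqrt{\log(1/\ep)}}\Rightarrow\cN\Big(0,\frac{\chi^2v}{2m}\Big).
\]
\item If $\beta_c=1$, then $\ep^{-\kappa}\Delta^\ep(t)\to0$ in probability for every $\kappa<(\beta-1)/2$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:annealed} describes one replica under the annealed measure. Theorem~\ref{thm:size} is proved in Section~\ref{sec:distance} and Theorem~\ref{thm:main} in Section~\ref{sec:super}. The regimes $\beta\le1$ are treated in Section~\ref{sec:sub}. Everywhere else we assume $\beta>1$, so that $a\to\infty$.

\section{Annealed Analysis}\label{sec:annealed}

\subsection{Pathwise estimates and limit points}
For any solution, the one-dimensional Skorokhod formula gives
\begin{equation}\label{eq:skor}
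L_i(t)=\sup_{s\le t}\big(-V_i(0)-x_i(s)-p_iL_j(s)\big)^+,
\end{equation}
and the same holds from any later initial time. Since $p_1>0$, the increase of $L_1$ on an interval $J$ is at most $\Osc(x,J)$. This in turn bounds the increase of $L_2$, so
\begin{equation}\label{eq:osc}
\Osc(V,J)\le C\Osc(x,J).
\end{equation}
Next, let $V,V'$ be driven by $x,x'$, and suppose that $V_j$ and $V_j'$ are positive on $[s,t)$. Then $L_j$ and $L_j'$ are constant there, and \eqref{eq:skor} gives
\begin{equation}\label{eq:half}
\sup_{[s,t]}|V-V'|+\Osc(L-L',[s,t])\le C\big(|V(s)-V'(s)|+\Osc(x-x',[s,t])\big).
\end{equation}
In particular, a solution from a nonzero point is unique and continuous in its data for as long as it stays away from the origin. Finally, the linear form $f_j(y)=y_j-p_jy_i$ satisfies
\begin{equation}\label{eq:form}
f_j(V)=f_j(V(0))+f_j(x)+(1-p_1p_2)L_j.
\end{equation}

Near the origin, a Lipschitz bound survives if the driving paths are nearly linear.

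\begin{lemma}\label{lem:linear}
Let $b\in\R^2$, and let $V,V'$ be driven by $bt+e(t)$ and $bt+e'(t)$ on an interval $[0,t_0]$. If $|V(0)-V'(0)|$, $\sup|e|$ and $\sup|e'|$ are at most $\delta$, then $\sup|V-V'|\le C\delta$.
\end{lemma}

\begin{proof}
If $b_1,b_2>0$, then \eqref{eq:skor} gives first $L_1\le C\delta$ and then $L_2\le C\delta$. The same holds for $L'$, and the claim follows.

Suppose $b_2\le0$. Let $\sigma$ be the first time that $V_2$ or $V_2'$ vanishes. Up to $\sigma$ we use \eqref{eq:half}, which also shows that $V_2(\sigma),V_2'(\sigma)\le C\delta$. The increments of $x_2+p_2L_1$ are at most $2\delta$, so $V_2\le C\delta$ after $\sigma$, and likewise $V_2'\le C\delta$. By \eqref{eq:form}, after $\sigma$ the path $V_1$ is the one-dimensional reflection of
\[
f_1(V(\sigma))+f_1(x(t)-x(\sigma))+p_1V_2(t).
\]
This path and its analogue for $V'$ differ by at most $C\delta$. Hence $|V_1-V_1'|\le C\delta$.

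Suppose finally that $b_1\le0<b_2$, and let $\sigma$ be the first time that $V_1$ or $V_1'$ vanishes. On an interval where $V_1>0$, the path $L_1$ is constant. There $L_2$ gains at most $2\delta$, so $V_1$ gains at most $C\delta$. Consequently $V_1,V_1'\le C\delta$ after $\sigma$. The preceding argument now applies with the indices exchanged.
\end{proof}

\begin{lemma}[Limit points]\label{lem:limit}
The pairs $(W^\ep,\cM^\ep)$ are tight as $\ep\to0$. Let $(W,\cM)$ be a subsequential limit and, given it, sample $R,R'$ independently from $\cM$. Then $(W,R,R')$ is the limit of $W^\ep$ and two rescaled replicas. Both $R$ and $R'$ are solutions from $0$ driven by $W$, and $W$ is a Brownian motion in the joint filtration. The same holds for three replicas.
\end{lemma}

\begin{proof}
By \eqref{eq:noise} and Doob's inequality, $\sqrt\ep X(\cdot/\ep)-W^\ep\to0$ locally uniformly in probability. By \eqref{eq:osc}, $\widehat Q^\ep$ is tight with continuous limits. Random probability measures are tight when their means are, and convergence of the measures implies joint convergence with independent samples.

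Equation \eqref{eq:SP} passes to the limit, and the regulators converge by \eqref{eq:form}. If $R_i>0$ on a compact interval, the approximating regulators are eventually constant there, so their limit is constant too. Lastly, given everything up to time $t$, the law of the future increments of $W^\ep$ depends only on $Z_{t/\ep}$. It has the same Brownian limit for each of the finitely many states.
\end{proof}

In particular $\widehat Q^\ep\Rightarrow R$ under $\PP$, for every $\beta>1$.

\subsection{Crossings of the quadrant}
Fix $j$. For a driving path $x$, set
\[
\ell(t)=\sup_{s\le t}(-x_i(s)),\qquad z_i=x_i+\ell,\qquad z_j=1+x_j+p_j\ell.
\]
Let $\tau(x)$ be the first time that $z_j\le0$, and let $\rho(x)=z_i(\tau(x))$. Up to $\tau(x)$, the path $z$ is the solution from $\be_j$ driven by $x$. We call it a \emph{crossing}. It is \emph{$\eta$-good} if there is a time $s$ such that
\begin{equation}\label{eq:good}
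\eta\le s<\tau(x)\le1/\eta,\quad \ell(s)\ge\eta,\quad z_j\ge\eta\text{ on }[0,s],\quad z_i\ge\eta\text{ on }[s,\tau(x)].
\end{equation}

\begin{lemma}[Brownian crossings]\label{lem:crossing}
\leavevmode
\begin{enumerate}[label=\emph{(\roman*)}]
\item The crossing driven by $W$ almost surely ends in finite time without visiting the origin. The variable $\log\rho(W)$ has mean $\omega c_j+\frac12\log(\Sigma_{ii}/\Sigma_{jj})$ and variance $\omega^2(1+c_j^2)$.
\item There are $\kappa>0$ and events $\Omega_\eta\in\sigma(W)$, $0<\eta<1$, with $\PP(\Omega_\eta^c)\le C\eta^\kappa$ and the following property. On $\Omega_\eta$, every driving path $x$ with $\sup_{[0,1/\eta]}|x-W|\le\eta$ gives an $\eta$-good crossing, and $|\log\rho(x)-\log\rho(W)|\le C\eta^\kappa$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:crossing}. By part (i) and scaling, successive Brownian round trips add independent increments of mean $2m>0$ and variance $2v$ to the logarithm of the radius. Their durations therefore have an infinite sum. Planar Brownian motion does not hit points, so we obtain the following fact.

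\begin{remark}\label{rem:strong}
From any nonzero starting point, the solution driven by $W$ almost surely avoids the origin. It is therefore a function of the starting point and of $W$.
\end{remark}

We now return to the workload $V$. Let $j_k=1$ for even $k$ and $j_k=2$ for odd $k$, and let $i_k$ be the other index. Given a constant $r_*$, define
\[
\tau_0=\inf\{t:V_2(t)=0,\ V_1(t)\ge r_*\},\qquad
\tau_{k+1}=\inf\{t\ge\tau_k:V_{j_k}(t)=0\},
\]
and put $r_k=V_{j_k}(\tau_k)$. The next result, proved in Appendix~\ref{app:itinerary}, describes the path on all scales at once.

\begin{proposition}\label{prop:itinerary}
Fix $\zeta\in(0,m)$ and $\vt\in(0,1)$, and put $\hat g=e^{m+\zeta}$. There are constants $r_*,K$ such that the following holds for each $t>0$, with $T=t/\ep$. On an extension of the probability space there is an integer $N_\ep$, whose law does not depend on $\zeta$ or $\vt$, with
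\begin{equation}\label{eq:NCLT}
\frac{N_\ep-(\log T)/(2m)}{\sqrt{\log T}}\Rightarrow\cN\Big(0,\frac v{2m^3}\Big).
\end{equation}
For all small $\ep$, with probability at least $1-\vt$, there are an integer $N$ and times $\tau_0=s_0<\dots<s_N\le s_{N+1}=T$ with the properties below. We write $J_k=[s_k,s_{k+1}]$ and $d_k=K^{-1}\sqrt T\,\hat g^{\,k-N}$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $|N-N_\ep|\le K$, and $s_k\le K\hat g^{\,2k}$ for $k\le N+1$.
\item For $k\le N$, we have $V_{j_k}\ge d_k$ on $J_k$.
\item For $k<N$, the regulator $L_{i_k}$ gains at least $d_k$ on $J_k$.
\item For $k<N$, we have $[\tau_k,\tau_k+1]\subset J_k$, and $r_k$ exceeds all four speeds $\mu_1,\mu_2,\mu_1^*,\mu_2^*$.
\end{enumerate}
\end{proposition}

\section{Quenched Analysis}

\subsection{The distance between two replicas}\label{sec:distance}
Define the amplification factor $\cA=g^{N_\ep}/\sqrt{aT}$. Since $\log g=\chi m$, relation \eqref{eq:NCLT} gives
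\begin{equation}\label{eq:ACLT}
\frac{\log\cA-\frac12(\chi-\beta)\log(1/\ep)}{\sqrt{\log(1/\ep)}}\Rightarrow\cN\Big(0,\frac{\chi^2v}{2m}\Big).
\end{equation}
Its construction does not involve the second replica.

\begin{proposition}\label{prop:distance}
Let $\chi>1$ and $\vt>0$. Construct $\cA$ by applying Proposition~\ref{prop:itinerary} with $\hat g<g$ and tolerance $\vt$. There is $K$ such that, for every $t>0$,
\[
\liminf_{\ep\to0}\PP\big(K^{-1}(1\wedge\cA)\le\Delta^\ep(t)\le K(1\wedge\cA)\big)\ge1-3\vt.
\]
\end{proposition}

We need two lemmas. Let $\Pi_k$ be the projection $y\mapsto f_{j_k}(y)\,\be_{j_k}$. Then
\begin{equation}\label{eq:product}
\Pi_{k+1}\be_{j_k}=-p_{j_{k+1}}\be_{j_{k+1}},\qquad\text{and so}\qquad \|\Pi_{k-1}\cdots\Pi_l\|\le Cg^{k-l}.
\end{equation}

\begin{lemma}[One step]\label{lem:step}
Assume \emph{(b)} and \emph{(c)} of Proposition~\ref{prop:itinerary}. Let $\widetilde V$ be a solution on $J_k$ driven by $\widetilde X$. Put $D=\widetilde V-V$ and $o_k=\Osc(\widetilde X-X,J_k)$. If $|D(s_k)|+o_k\le c\,d_k$, then for $s\in J_k$,
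\[
|D(s)|\le C(|D(s_k)|+o_k),\qquad |f_{j_k}(D(s))-f_{j_k}(D(s_k))|\le Co_k.
\]
If moreover $k<N$, then $|D(s_{k+1})-\Pi_kD(s_k)|\le Co_k$.
\end{lemma}

\begin{proof}
Write $i=i_k$ and $j=j_k$. Up to the first zero of $\widetilde V_j$, the bound \eqref{eq:half} applies, and its right side is at most $d_k/2$ if $c$ is small. Since $V_j\ge d_k$, there is no such zero in $J_k$. The first two claims follow from \eqref{eq:half} and \eqref{eq:form}.

If $k<N$, both $L_i$ and $\widetilde L_i$ increase on $J_k$, by (c) and \eqref{eq:half}. Hence $V_i(s_{k+1})=X_i(s_{k+1})-\inf_{J_k}X_i$, and similarly for $\widetilde V_i$. Thus $|D_i(s_{k+1})|\le o_k$. Together with the bound on $f_j(D)$, this proves the last claim.
\end{proof}

The second lemma says that folding cannot concentrate a smooth law.

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $U$ have mean $y_0$ and variance $\sigma^2>0$, and suppose that its distribution function is uniformly within $b$ of that of $\cN(y_0,\sigma^2)$. Let $\varphi:\R\to\R$, $\lambda>0$, $\Lambda\ge1$ and $0<\delta<1/4$. Let $F$ be the set of $y$ for which there is $G\in(0,\Lambda\lambda/\sigma]$ such that $\varphi$ is affine with slope $\pm G$ on $(y-\lambda/G,y+\lambda/G)$, and $|\varphi(y)|\le\delta\min(\lambda,G\sigma)$. Then for every $A\ge1$,
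\[
\PP(U\in F)\le10\delta+A^{-2}+6A\Lambda b.
\]
\end{lemma}

\begin{proof}
The maximal open intervals on which $\varphi$ is affine are disjoint. Let $J$ be one that meets $F$, with slope $\pm G$, and pick $y\in F\cap J$. Then $F\cap J$ lies in the interval $F_J$ of center $y$ and length $4\delta\min(\lambda/G,\sigma)$. On each side of $F_J$, the set $J$ contains an interval of length $\lambda/(2G)$.

If $y_0\notin J$, the Gaussian density is monotone on $J$. The Gaussian mass of $F_J$ is then at most $8\delta$ times that of $J$. At most one $J$ contains $y_0$, and for it the mass of $F_J$ is at most $2\delta$. The Gaussian masses of all the $F_J$ therefore sum to at most $10\delta$.

Each $J$ has length at least $2\sigma/\Lambda$, so at most $A\Lambda+2$ of them meet $[y_0-A\sigma,y_0+A\sigma]$. Passing from the Gaussian law to that of $U$ costs $2b$ for each of these. Chebyshev's inequality bounds the remainder.
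\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:distance}]
Let $\Omega$ be the event of Proposition~\ref{prop:itinerary}. On $\Omega$ we have $d_k\ge K^{-1}\sqrt Tg^{k-N}$, and $g^N/\sqrt{aT}$ is within a constant factor of $\cA$.

\smallskip\noindent
{\it Step 1: Upper bound.}
Let $M'$ be the job noise of $V'$ and put $D=V'-V$. For large $K_1$ and small $\ep$, the following three statements hold together with probability at least $1-\vt$. First, $|V(T)|+|V'(T)|\le K_1\sqrt T$, by \eqref{eq:osc}. Second, $Z$ jumps at most $K_1$ times in $[0,K]$. Third, by \eqref{eq:noise}, Doob's inequality and a union bound,
\[
\sup_{s\le K\hat g^{2k+2}}\big(|M(s)|+|M'(s)|\big)\le K_1(k+1)\,\hat g^{\,k}a^{-1/2}\qquad\text{for all }k\ge0.
\]
Assume these statements and $\Omega$. The path $Y$ is linear between jumps of $Z$, so repeated use of Lemma~\ref{lem:linear} gives $|D(s_0)|\le K_2a^{-1/2}$. Suppose that Lemma~\ref{lem:step} has applied on $J_0,\dots,J_{k-1}$. By \eqref{eq:product} and $\hat g<g$,
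\begin{equation}\label{eq:growth}
|D(s_k)|+o_k\le Cg^k|D(s_0)|+C\sum_{l\le k}g^{k-l}o_l\le K_3\,g^ka^{-1/2}.
\end{equation}
If $\cA$ is below a small constant, the right side is at most $c\,d_k$ for every $k\le N$. The induction then reaches $J_N$ and gives $\Delta^\ep(t)\le K_4\cA$. If $\cA$ is above that constant, we use $\Delta^\ep(t)\le K_1$.

\smallskip\noindent
{\it Step 2: Choice of a batch of jobs.}
If $\beta\ge\chi$, put $l=0$. Otherwise fix $0<\kappa<\min\{(\chi-\beta)/2,(\beta-1)/5\}$ and put
\[
l=\Big\lfloor\Big(\frac{\chi-\beta}2-\kappa\Big)\frac{\log(1/\ep)}{\log g}\Big\rfloor.
\]
In both cases $l$ is deterministic. By \eqref{eq:NCLT} and \eqref{eq:ACLT}, with probability tending to one,
\begin{equation}\label{eq:l}
l<N_\ep-K,\qquad \cA g^{-l}\le a^{1/5},\qquad 1\wedge(\cA g^{-l})=1\wedge\cA.
\end{equation}

Let $j=j_l$, and let $U$ be the work arriving at queue $j$ during $(\tau_l,\tau_l+1]$. Let $\cH$ be generated by $Z$, $V'$, $\tau_l$ and all other jobs of the first replica. We restrict attention to the $\cH$-measurable event that $\tau_l+1\le T$ and $r_l$ exceeds the four speeds. Under $\PP_Z$, the time $\tau_l$ is a stopping time. Hence, given $\cH$, the variable $U$ is compound Poisson, with an expected number of jumps between $ca$ and $Ca$. Its variance $\sigma^2$ lies between $c/a$ and $C/a$. By the Berry--Esseen theorem, it satisfies the hypothesis of Lemma~\ref{lem:anti} with $b=Ca^{-1/2}$.

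Whatever the arrivals, queue $j$ cannot empty during this window. The evolution of the other queue, and hence the speed of server $j$, is therefore $\cH$-measurable there. It follows that $V(\tau_l+1)=y_*+U\be_j$ with $y_*$ measurable for $\cH$. Let $\Phi(y)$ be the state at time $T$ of the network started from $y_*+y\be_j$ at time $\tau_l+1$ and fed with the same later jobs. Set $\Phi(y)=0$ if this starting point is outside the quadrant. Then $\Phi$ is $\cH$-measurable and $V(T)=\Phi(U)$.

\smallskip\noindent
{\it Step 3: Lower bound.}
Assume $\Omega$ and \eqref{eq:l}. Put
\[
G=\prod_{k=l+1}^N|p_{j_k}|,\qquad \lambda=\sqrt T/K_5,
\]
so that $G$ is within a constant factor of $g^{N-l}$. Let $|y-U|<\lambda/G$, and compare $V$ with the path defining $\Phi(y)$. If $K_5$ is large, then
\[
Cg^{k-l}|y-U|\le c\,d_k\qquad\text{for }l\le k\le N.
\]
The difference of the two paths thus equals $(y-U)\be_j$ on the rest of $J_l$, and Lemma~\ref{lem:step} applies on each later interval with $o_k=0$. By \eqref{eq:product}, the function $f_{j_N}\circ\Phi$ is affine with slope $\pm G$ on $(U-\lambda/G,U+\lambda/G)$.

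The ratio $G\sigma/\lambda$ is within a constant factor of $\cA g^{-l}$, so it is at most $a^{1/4}$ for small $\ep$. By \eqref{eq:l}, the inequality $\Delta^\ep(t)\le\delta(1\wedge\cA)$ implies
\[
|f_{j_N}(\Phi(U)-V'(T))|\le K_6\,\delta\min(\lambda,G\sigma).
\]
Apply Lemma~\ref{lem:anti}, conditionally on $\cH$, to each of the two functions $f_1(\Phi-V'(T))$ and $f_2(\Phi-V'(T))$. With $\Lambda=a^{1/4}$ and $A=a^{1/8}$, it gives for small $\delta$
\[
\PP\big(\Omega,\ \Delta^\ep(t)\le\delta(1\wedge\cA)\big)\le20K_6\delta+o(1).
\]
We choose $\delta$ with $20K_6\delta\le\vt$. None of the constants depends on $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Parts (i) and (ii) follow from Proposition~\ref{prop:distance} and \eqref{eq:ACLT}, because $\vt$ is arbitrary. In part (iii) we have $g\le e^m$. Step 1 above remains valid with $g$ replaced by $\bar g=e^{m+2\zeta}$, since it uses only the upper bound in \eqref{eq:product} and $\bar g>\hat g$. It gives $\Delta^\ep(t)\le K\bar g^{N_\ep}/\sqrt{aT}$ with probability at least $1-2\vt$. By \eqref{eq:NCLT}, this bound is $\ep^{(\beta-1)/2-\zeta/m+o(1)}$ in probability. Now take $\zeta$ and $\vt$ small.
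\end{proof}

\subsection{The two-point motion}
In this subsection $\chi>1$, so that $p_1p_2<-1$. Let
\[
\cX=\{(x,x')\in(\R_+^2\setminus\{0\})^2:\ x\ne x'\}.
\]
For a pair $z$ of nonzero points, let $P(z,\cdot)$ be the law at time $1$ of the two solutions started from $z$ and driven by the same $W$. It is well defined by Remark~\ref{rem:strong}.

\begin{lemma}[Minorization]\label{lem:minor}
For each compact $\mathcal C\subset\cX$ there is a nonzero measure $\nu$ such that $P(z,\cdot)\ge\nu$ for all $z\in\mathcal C$.
\end{lemma}

\begin{proof}
{\it Step 1: A controlled path.}
Fix $z_0=(x,x')\in\cX$, and let $D$ denote the second point minus the first. We build a piecewise linear driving path $w_0$ on $[0,1]$ along which both points avoid the origin. It first moves the pair rigidly far into the interior.

A \emph{full push} against $\{y_i=0\}$ moves the pair towards this axis, far from the origin, until both regulators have increased, and then withdraws it. It replaces $D$ by $f_j(D)\be_j$. The forms $f_1,f_2$ are linearly independent, so one of the two full pushes leaves $D\ne0$. Each further pair of alternating full pushes multiplies $D$ by $p_1p_2<-1$. We can therefore reach $D=(d,0)$ with $d>1$, ending with a full push against $\{y_2=0\}$.

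Next we push against $\{y_1=0\}$ so that the first point's regulator gains $s\in(0,d)$, while the second point does not touch the axis. This gives $D=(d-s,-p_2s)$. A full push against $\{y_2=0\}$ then gives
\begin{equation}\label{eq:fold}
D=(\delta,0),\qquad \delta=d-(1-p_1p_2)s.
\end{equation}
We choose $s$ so that $\delta=1$. Finally we move the first point to $y=(1,1)$.

\smallskip\noindent
{\it Step 2: A density.}
All contacts and non-contacts during the pushes are strict. By \eqref{eq:half}, they persist for $(z,w)$ near $(z_0,w_0)$, in the uniform norm for $w$. The final pair is then $(y,y+\delta\be_1)$, and $F(z,w)=(y,\delta)$ is continuous.

Let $u_0$ and $u_1$ be smooth functions that rise from $0$ to $1$ during a passage through the interior, and are constant otherwise. For $u_0$ we use the passage just before the partial push, and for $u_1$ the final move. For $h\in\R^3$, put
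\[
\phi_h=h_0u_0\be_1+u_1(h_1\be_1+h_2\be_2).
\]
For small $h$, adding $\phi_h$ to $w$ lowers $s$ by $h_0$. It thus raises $\delta$ by $(1-p_1p_2)h_0$, and moves $y$ by $(h_1,h_2)$ plus a fixed vector times $h_0$. Hence
\[
F(z,w+\phi_h)=F(z,w)+\mathsf Ah
\]
for a fixed invertible matrix $\mathsf A$.

Since $\phi_h$ is smooth, integration by parts shows that its Cameron--Martin density is bounded above and below on uniformly bounded sets of paths. Let $\mathcal U$ be a small tube around $w_0$, which has positive Wiener measure. For $z$ near $z_0$, $h$ in a small ball, and Borel $H\subset\R^3$,
\[
\PP\big(\text{the final pair is }(y,y+\delta\be_1),\ (y,\delta)\in H\big)\ge c_{z_0}\PP\big(W\in\mathcal U,\ F(z,W)+\mathsf Ah\in H\big).
\]
Keep the ball of values of $h$ fixed, shrink $\mathcal U$ and the neighborhood of $z_0$, and average over $h$. The right side then dominates a positive multiple of Lebesgue measure on a ball centered at $(1,1,1)$. This center does not depend on $z_0$, so a finite cover of $\mathcal C$ completes the proof.
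\end{proof}

Call $(R,R')$ a \emph{separated pair} if both are solutions from $0$ driven by $W$, if $W$ is a Brownian motion in the joint filtration, and if the laws of $(R(t),R'(t))/\sqrt t$, $t>0$, form a tight family on $\cX$.

\begin{proposition}\label{prop:unique}
All separated pairs have the same law.
\end{proposition}

\begin{proof}
Let $\lambda_t,\tilde\lambda_t$ be the rescaled laws at time $t$ of two separated pairs, and let $\mathsf d_t=\sup_H|\lambda_t(H)-\tilde\lambda_t(H)|$. By Remark~\ref{rem:strong} and scaling, both laws at time $2t$ are obtained from those at time $t$ by applying $P$ and dividing by $\sqrt2$.

Given $\vt>0$, choose a compact set $\mathcal C\subset\cX$ to which all these laws give mass at least $1-\vt$. Let $b>0$ be the total mass of the measure $\nu$ in Lemma~\ref{lem:minor}. The positive and negative parts of $\lambda_t-\tilde\lambda_t$ each give $\mathcal C$ mass at least $\mathsf d_t-\vt$. Their images under $P$ therefore both dominate $(\mathsf d_t-\vt)^+\nu$, and
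\[
\mathsf d_{2t}\le\mathsf d_t-b(\mathsf d_t-\vt).
\]
Iterating from time $2^{-n}t$ gives $\mathsf d_t\le\vt+(1-b)^n$. Hence $\mathsf d_t=0$. By Remark~\ref{rem:strong}, the two pairs have the same law on $[t,\infty)$. Now let $t\downarrow0$.
\end{proof}

\subsection{Limit Theorem: Supercritical Case $\beta>1$}\label{sec:super}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a subsequential limit $(W,\cM)$ and samples $R,R',R''$ as in Lemma~\ref{lem:limit}. If $\beta>\beta_c$, Theorem~\ref{thm:size} gives $R=R'$, so $\cM=\delta_R$. This proves (ii). From now on $1<\beta\le\chi$. Put $\alpha=1$ if $\beta<\chi$ and $\alpha=1/2$ if $\beta=\chi$. Write $\cM_t$ for the marginal of $\cM$ at time $t$.

\smallskip\noindent
{\it Step 1: A dichotomy.}
By \eqref{eq:ACLT}, $1\wedge\cA$ converges in law to a Bernoulli variable of mean $\alpha$. Proposition~\ref{prop:distance} therefore gives $\PP(R(t)\ne R'(t))=\alpha$ for all $t>0$, and
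\begin{equation}\label{eq:sep}
\lim_{\delta\downarrow0}\ \sup_{t>0}\PP\big(0<|R(t)-R'(t)|\le\delta\sqrt t\big)=0.
\end{equation}
By \eqref{eq:osc} and Proposition~\ref{prop:itinerary}(b) with $k=N$, the variables $\log(|R(t)|/\sqrt t)$ are finite and tight over $t>0$.

By Remark~\ref{rem:strong}, the events $\{R(t)=R'(t)\}$ increase with $t$, up to null sets. They have the same probability, so they coincide almost surely. Denote their complement by $E$. Since $E$ is determined at arbitrarily small times, $W$ remains a Brownian motion in the joint filtration after conditioning on $E$ or on $E^c$. By uniqueness in law, $E$ is independent of $(W,R)$.

Proposition~\ref{prop:distance} holds for the second and third replicas with the same $\cA$. Thus the events $\{R(1)=R'(1)\}$ and $\{R(1)=R''(1)\}$ coincide almost surely. Given $\cM$ and $R$, they are independent and have probability $\cM_1(\{R(1)\})$, which must then be $0$ or $1$. So $\cM_1$ is either a point mass or atomless, and $E$ is the event that it is atomless. In particular $E$ is determined by $\cM$. On $E^c$ we have $\cM=\delta_R$. On $E$, each $\cM_t$ with $t>0$ is almost surely atomless.

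\smallskip\noindent
{\it Step 2: Identification on $E$.}
Work under $\PP(\,\cdot\mid E)$. Then $\E[\cM\mid W]=\cK_W$, and $(R,R')$ is a separated pair by \eqref{eq:sep}. Given $W$, sample $\widetilde R,\widetilde R'$ independently from $\cK_W$. The restriction of $\cK_W$ to $[0,t]$ depends only on $W$ up to time $t$. Hence $W$ is a Brownian motion in the filtration of $(W,\widetilde R,\widetilde R')$, as in the construction of Yamada and Watanabe \cite{YW}.

Partition the plane into squares $H$ of side $\delta\sqrt t$. Points within distance $\delta\sqrt t$ lie in equal or adjacent squares. By the Cauchy--Schwarz and Jensen inequalities,
\begin{align*}
\PP\big(|\widetilde R(t)-\widetilde R'(t)|\le\delta\sqrt t\big)
&\le9\sum_H\E\big[\E[\cM_t(H)\mid W]^2\big]\\
&\le9\sum_H\E\big[\cM_t(H)^2\big]\le9\,\PP\big(|R(t)-R'(t)|\le2\delta\sqrt t\big).
\end{align*}
So $(\widetilde R,\widetilde R')$ is also separated, and by Proposition~\ref{prop:unique} it has the law of $(R,R')$. For every bounded measurable functional $F$, this says that
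\begin{equation}\label{eq:second}
\E\big[\cM(F)^2\big]=\E\big[\E[\cM(F)\mid W]^2\big].
\end{equation}
Hence $\cM=\cK_W$ on $E$. All subsequential limits thus have the law stated in (i) or (iii).
\end{proof}

\subsection{Limit Theorem: Subcritical and Critical Cases $\beta\le1$}\label{sec:sub}
Let $B$ be a Brownian motion independent of $W$, with diagonal covariance matrix whose entries are $\mu_i\int x^2\,G_i(\dd x)$. Put $\theta=1$ if $\beta=1$ and $\theta=0$ if $\beta<1$. In this subsection, $R$ is a solution from $0$ driven by $\theta W+B$, with $(W,B)$ a Brownian motion in the joint filtration.

\begin{proposition}\label{prop:sub}
Assume Hypotheses~\ref{hyp:env}--\ref{hyp:coupling}. If $\beta=1$, then $(W^\ep,\cM^\ep)\Rightarrow(W,\PP(R\in\cdot\mid W))$. If $0<\beta<1$, then $\cM^\ep$ converges in probability to the law of $R$. In both cases the limit is almost surely not a point mass.
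\end{proposition}

\begin{proof}
The path $\widehat Q^\ep$ is driven by $\ep^{(1-\beta)/2}W^\ep+\ep^{\beta/2}aM(\cdot/\ep)$. Given $Z$, the second term has independent increments. It converges to $B$ by the ergodic theorem and Donsker's theorem. As in Lemma~\ref{lem:limit}, samples $R,R'$ from a subsequential limit $\cM$ are driven by $\theta W+B$ and $\theta W+B'$. Here $W,B,B'$ are independent and form a Brownian motion in the joint filtration.

Append to $(R,R')$ the two coordinates of $W$, each normally reflected at $0$. This is a reflected Brownian motion in $\R_+^6$, with nonsingular covariance and a block diagonal completely-$\mathcal S$ matrix. By \cite{TW}, the law of $(W,R,R')$ is unique. One realization is obtained by taking $(B,R)$ and $(B',R')$ conditionally independent given $W$. Thus \eqref{eq:second} holds, and $\cM=\PP(R\in\cdot\mid W)$. If $\theta=0$, we may also take $(B,R)$ independent of $W$, so $\cM$ is deterministic. Finally, $R-R'$ has the quadratic variation of $B-B'$, so $R\ne R'$ almost surely.
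\end{proof}

\section{Summary and Future Work}
Under Hypotheses~\ref{hyp:env}--\ref{hyp:coupling}, we determined the quenched limit of two coupled queues for every $\beta>0$. When $\chi>1$, the supercritical regime splits at $\beta_c=\chi$. Below this threshold, full knowledge of the environment gives asymptotically no more information about the workload than its Brownian limit does, and this is not enough to determine the workload. Above the threshold, the environment determines the workload although its Brownian limit does not. The annealed limit is the same on both sides, so the transition is visible only in the quenched analysis.

Several cases remain open. When $c_1+c_2\le0$, the workload repeatedly comes close to the corner, and our count of crossings does not apply. We have not treated stable systems in steady state, or environments other than finite Markov chains. For larger networks, it is natural to ask whether $\chi$ is replaced by a Lyapunov exponent of products of oblique projections.

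\appendix
\section{Proof of Lemma~\ref{lem:crossing}: Brownian Crossings}\label{app:crossing}

\noindent{\it Step 1: The law of the endpoint.}
Consider the linear map
\[
\Psi(y)=\frac{\Sigma_{ii}y_j-\Sigma_{12}y_i}{\sqrt{\Sigma_{ii}\det\Sigma}}+\mathrm i\,\frac{y_i}{\sqrt{\Sigma_{ii}}}\in\mathbb C.
\]
It sends $W$ to a standard complex Brownian motion and the quadrant to the wedge $\{0\le\arg\le\omega\}$. The reflection vector $\be_i+p_j\be_j$ goes to a positive multiple of $c_j+\mathrm i$. Apply It\^o's formula to $\log\Psi(z)$ and use the clock $\int|\Psi(z)|^{-2}\dd t$. Until $z$ reaches the origin or the other axis, the process $\log\Psi(z)-\log\Psi(\be_j)$ becomes
\[
(b_1+c_j\Lambda)+\mathrm i\,(b_2+\Lambda),\qquad \Lambda(u)=\sup_{s\le u}(-b_2(s)),
\]
where $b_1,b_2$ are independent standard Brownian motions.

The imaginary part is a reflected Brownian motion. Its hitting time $\varsigma$ of $\omega$ has mean $\omega^2$ and an exponential tail, and $\Lambda(\varsigma)$ is exponential with mean $\omega$. The real part is bounded on $[0,\varsigma]$. So the origin is not reached, and $\tau(W)\le C\varsigma\sup_{[0,\tau(W)]}|z|^2$ is finite. Since $|\Psi(\be_j)|/|\Psi(\be_i)|=(\Sigma_{ii}/\Sigma_{jj})^{1/2}$,
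\[
\log\rho(W)=b_1(\varsigma)+c_j\Lambda(\varsigma)+\tfrac12\log(\Sigma_{ii}/\Sigma_{jj}).
\]
As $b_1$ is independent of $(\varsigma,\Lambda)$, this proves (i). The supremum of $|b_1+c_j\Lambda|$ on $[0,\varsigma]$ has an exponential tail. Hence $\tau(W)$ and $\sup_{[0,\tau(W)]}|z|^{-1}$ have tails bounded by a negative power.

\smallskip\noindent
{\it Step 2: Stability.}
We may assume that $\eta$ is small. Let $z,\ell$ be built from $W$, put $C_0=2+|p_j|$, and let $s$ be the first time that $z_j=2C_0\eta$. Let $\Omega_\eta$ be the event that:
\begin{enumerate}
\item $\tau(W)\le1/(2\eta)$, and $|z|\ge\eta^{1/4}$ on $[0,\tau(W)]$;
\item $s\ge\sqrt\eta$ and $\ell(\sqrt\eta)\ge2\eta$;
\item on $[s,s+\eta]$, we have $|W-W(s)|\le\eta^{1/3}$, and $W_j-W_j(s)$ reaches $-4C_0\eta$.
\end{enumerate}
Each condition fails with probability at most $C\eta^\kappa$. This follows from Step 1 for the first, and from the reflection principle and the strong Markov property for the others.

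On $\Omega_\eta$ we have $z_i(s)\ge\eta^{1/4}/2$. So $\ell$ is constant on $[s,s+\eta]$, and $z_j$ reaches $-2C_0\eta$ there. Replacing $W$ by $x$ changes $\ell$ by at most $\eta$, and each coordinate of $z$ by at most $C_0\eta$, on $[0,1/\eta]$. It follows that $\tau(x)\in(s,s+\eta]$ and that \eqref{eq:good} holds with this $s$. Both $\rho(x)$ and $\rho(W)$ equal $z_i(s)+O(\eta^{1/3})$, so their logarithms differ by $O(\eta^{1/12})$. \qed

\section{Proof of Proposition~\ref{prop:itinerary}: Crossings of the Workload}\label{app:itinerary}

\noindent{\it Step 1: Strong approximation.}
For every initial state of $Z$ and every $u\ge2$, one can couple $Y$ with $W$ so that
\begin{equation}\label{eq:KMT}
\PP\Big(\sup_{[0,u]}|Y-W|>u^{1/3}\Big)\le C/u.
\end{equation}
We use Zaitsev's theorem \cite{Z} in the following form. Centered i.i.d.\ vectors with an exponential moment can be coupled with i.i.d.\ Gaussian vectors of the same covariance so that, with probability at least $1-1/n$, the first $n$ partial sums differ by $O(\log n)$.

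Cut $Z$ at its returns to the initial state. The cycles are i.i.d.\ and their lengths have an exponential moment and some mean $d$. The increments of $Y$ over them are centered, with covariance $d\Sigma$. So $Y$ at the $n$th return is within $O(\log u)$ of $W(nd)$, for all $n\le Cu$. Outside a further event of probability $O(1/u)$, these return times are within $O(\sqrt u\log u)$ of $nd$, the cycles have length $O(\log u)$, and $W$ moves by $O(u^{1/4}\log u)$ over such time differences. This proves \eqref{eq:KMT}.

\smallskip\noindent
{\it Step 2: Independent marks.}
Attach two marks to a Brownian crossing. The first is $\gamma=\log\rho(W)$. The second is the largest $\eta\in\{2^{-1},2^{-2},\dots\}$ for which $\Omega_\eta$ occurs. By Lemma~\ref{lem:crossing}, $\log(1/\eta)$ has an exponential tail.

After scaling, the $k$th crossing of $V$ is driven by $x(s)=(X(\tau_k+r_k^2s)-X(\tau_k))/r_k$. Condition on the past at $\tau_k$, and suppose that $r_k\wedge a$ is large. Let $\eta'$ be the smallest power of $2$ above $(r_k\wedge a)^{-1/5}$. Apply \eqref{eq:KMT} with $u=r_k^2/\eta'$, together with \eqref{eq:noise}. This couples $x$ with a Brownian motion to within $\eta'$ on $[0,1/\eta']$. The coupling succeeds and $\Omega_{\eta'}$ occurs, except with probability $C(r_k\wedge a)^{-\kappa}$ for some $\kappa>0$. In that case $\eta\ge\eta'$, and Lemma~\ref{lem:crossing}(ii) applies at both $\eta'$ and $\eta$.

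Now sample marks $(\gamma_k,\eta_k)$, using fresh randomness, from their conditional law in this coupling given the past and the crossing stopped at $\tau_{k+1}$. Given the past at $\tau_k$ and the earlier marks, they have the law of the Brownian marks. Hence the pairs $(\gamma_k,\eta_k)$ are independent, with laws depending only on the parity of $k$. Put $\delta_k=C(r_k\wedge a)^{-\kappa}$. With conditional probability at least $1-\delta_k$,
\begin{equation}\label{eq:success}
\text{crossing $k$ is $\eta_k$-good}\quad\text{and}\quad|\log(r_{k+1}/r_k)-\gamma_k|\le\delta_k.
\end{equation}
After a failure, or once $r_k$ is too small, we continue with independent marks. We also extend the marks independently to $k<0$. Let $S_0=0$ and $S_{k+1}-S_k=\gamma_k$.

The sequence $(S_{2k})$ is a random walk whose steps have mean $2m$ and variance $2v$. Let $N_\ep$ be the first even $n\ge0$ with $S_n\ge\frac12\log T$. The central limit theorem for first passage times gives \eqref{eq:NCLT}, and the overshoots $S_{N_\ep}-\frac12\log T$ are tight; see \cite[Chapter 3]{Gut}.

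\smallskip\noindent
{\it Step 3: Control at both ends.}
Call an index $n$ \emph{$u$-regular} if
\[
|S_k-S_n-m(k-n)|+\log(1/\eta_k)\le u+\zeta|k-n|\qquad\text{for all }k\in\mathbb Z.
\]
By the strong law and the Borel--Cantelli lemma, the probability $q(u)$ that $0$ is not $u$-regular tends to $0$ as $u\to\infty$. For an interval $I$, let $\nu_I$ count the even $n\ge0$ with $-S_{-n}\in I$. Since the walk has positive drift, $\E\nu_I^2$ is bounded in terms of the length of $I$ alone. Invariance under even shifts gives
\begin{align*}
&\PP(\text{some even }n\ge0\text{ has }S_n\in I\text{ and is not $u$-regular})\\
&\qquad\le\E[\nu_I\,;\ 0\text{ is not $u$-regular}]\le\big(q(u)\,\E\nu_I^2\big)^{1/2}.
\end{align*}
We can therefore fix $K_1$ and then $u$, independent of $T$, so that the following holds with probability at least $1-\vt/3$: the overshoot is at most $K_1$, and both $0$ and $N_\ep$ are $u$-regular. On this event $N_\ep=O(\log T)$.

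\smallskip\noindent
{\it Step 4: The coupling succeeds.}
Follow the crossings with $k\le\log^2(1/\ep)$ until either \eqref{eq:success} fails or $S_k<(m-\zeta)k-u$. As long as the accumulated errors $\delta_k$ are at most $1$, we have $r_k\ge r_*e^{(m-\zeta)k-u-1}$. By induction, their sum is therefore at most
\[
K_2r_*^{-\kappa}+Ca^{-\kappa}\log^2(1/\ep),
\]
where $K_2$ depends only on $u$ and $\zeta$. Choose $r_*$ so that this is below $\vt/3$ for small $\ep$. The same sum bounds the probability of stopping because \eqref{eq:success} fails. So, with probability at least $1-2\vt/3$, the event of Step 3 occurs, and for all $k\le\log^2(1/\ep)$ crossing $k$ is $\eta_k$-good and
\begin{equation}\label{eq:track}
|\log(r_k/r_0)-S_k|\le1.
\end{equation}
By enlarging $r_*$, we also ensure that $\eta_kr_k^2\ge1$ and that $r_k$ exceeds the four speeds, for all these $k$.

\smallskip\noindent
{\it Step 5: The initial time.}
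Since $p_1>0>p_2$, we have $V_1\ge X_1$, and $V_2=0$ whenever $X_2$ is at its running minimum. Almost surely there is a closed subinterval of $[0,1]$ on which $W_1>0$ and the running minimum of $W_2$ strictly decreases. Indeed, this has positive probability because $\Sigma$ is nonsingular, and hence probability one by scaling and Blumenthal's law. Now $X(K\,\cdot)/\sqrt K\Rightarrow W$ as $K,a\to\infty$. It follows that $\tau_0$ is tight as $\ep\to0$. By \eqref{eq:osc}, so is $r_0$. Thus $\tau_0,r_0\le K_3$ with probability at least $1-\vt/3$.

\smallskip\noindent
{\it Step 6: Conclusion.}
Work on the intersection of these events. Put $s_0=\tau_0$ and $s_{k+1}=\tau_k+r_k^2s$, where $s$ is the time in \eqref{eq:good} for crossing $k$. Then
\[
\tau_k+\eta_kr_k^2\le s_{k+1}\le\tau_0+\sum_{l\le k}r_l^2/\eta_l.
\]
By \eqref{eq:track} and the regularity of $0$, we get $s_k\le K\hat g^{\,2k}$. By the regularity of $N_\ep$, both $\log(\eta_kr_k^2/T)$ and $\log(r_k^2/(\eta_kT))$ lie within $K+2\zeta|k-N_\ep|$ of $2m(k-N_\ep)$. Since $\zeta<m$, the index $N$ with $s_N\le T<s_{N+1}$ satisfies $|N-N_\ep|\le K$. We reset $s_{N+1}=T$. This proves (a), and (d) follows from Step 4.

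The regularity of $N_\ep$ also gives $\eta_kr_k\ge K^{-1}\sqrt T\,\hat g^{\,k-N}$ for $k\le N$. By \eqref{eq:good}, $V_{j_k}$ is at least $\eta_{k-1}r_{k-1}$ on the part of $J_k$ before $\tau_k$, and at least $\eta_kr_k$ on the rest. For $k<N$, the regulator $L_{i_k}$ gains at least $\eta_kr_k$ on $J_k$. After enlarging $K$, these are (b) and (c). None of the constants depends on $t$. \qed

\end{document}
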